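# A Short Proof That the No-Split No-Merge Inequalities Define Facets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a capacitated network node at which flows may be neither split nor merged. Davarnia, Richard, Içyüz-Ay and Taslimi found an exponential family of valid inequalities for such a node. For nodes with at least two incoming and two outgoing arcs, they gave four conditions, each sufficient for a member of the family to define a facet. We give a short, self-contained proof of this theorem under the same conditions. We attach an affine function of one variable to each arc, so that validity reduces to comparing two lines. One exchange argument on one family of matchings then covers all four facet conditions. We also give a direct proof of the authors' description of the convex hull in a lifted space.

**Keywords:** Unsplittable flows; Unit trains; Bipartite matchings; Facets.

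## 1 Introduction

We revisit the polytope of a single node under the *no-split no-merge* (NSNM) requirement. At such a node, the nonzero incoming flows are paired one-to-one with outgoing flows of the same value.

### 1.1 Motivation

A unit train keeps its cars when it crosses a yard that cannot rebuild trains. Davarnia, Richard, Içyüz-Ay and Taslimi [3] model this rule by the NSNM requirement. Their principal result in the original variables, [3, Proposition 13], introduces the *NSNM inequalities*, proves them valid, and gives sufficient conditions for them to define facets. Their computational study draws its closed-form cuts from this family.

The coefficients of these inequalities look complicated, and the proof is the longest in [3]. We show that each coefficient is the slope of a line through two natural points, and that the theorem follows quickly from the way these lines meet.

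### 1.2 Literature Review

Numbering and comparisons refer to the preprint version of [3]. Its authors found the inequalities by lifting, but chose to present a case analysis because it is shorter. For validity, they use a property of extreme points, prove four auxiliary inequalities, and examine six cases, two of which split again. For facets, they give a separate list of affinely independent points for each of the four conditions, with 23 kinds of points in all. We know of no other proof. Salemi and Davarnia [6] later treated the NSNM requirement under uncertain demand, using decision diagrams.

Our tools are classical. Bounding the weight of a matching by numbers attached to its endpoints goes back to Egerváry [4]. Such numbers occur as multipliers in the projection cone of [3, Proposition 4]. Computing the dimension of a face from the linear forms that are constant on it is the usual indirect method; see [5]. Chaudhary and Khandelwal [2] use potentials and tight matchings to study the facets of a different image of the assignment polytope.

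We also build on the proof in [3]. It already groups certain matched terms, in its inequalities (14d), (16) and (17), and our tight matchings are adapted from its lists of points.

### 1.3 Contribution

The statements below are due to [3], and our contribution is to their proofs. The main one is Proposition 2, which is [3, Proposition 13] in full, including tied capacities. Its proof is simpler in two ways.

First, we distribute the constant term of the inequality among the arcs. The slack of every feasible flow then becomes a sum of nonnegative terms, each involving at most two arcs. Nonnegativity takes two sign cases and needs no information about extreme points.

Second, we replace the four lists of points by one family of matchings. Exchanges in these matchings determine the coefficients one at a time, so no affine independence is left to check.

Section 2.1 gives a direct proof of the lifted description [3, Proposition 3]. Section 2.2 treats the NSNM inequalities and does not depend on Section 2.1. No result of [3] is used in our proofs.

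**Notation.** We write $\mathcal{PS}$ for the convex hull of a set $\mathcal S$. A *matching* is a set of pairs $(r,s)$, of an incoming and an outgoing arc, in which no arc occurs twice. It *covers* the arcs that occur in it.

## 2 Polyhedral Analysis

Proofs are given in Appendix A. The node has incoming arcs $N=\{1,\dots,n\}$ with flows $x_r$ and capacities $u_r$. It has outgoing arcs $M=\{1,\dots,m\}$ with flows $y_s$ and capacities $v_s$. Put $w_{r,s}=\min\{u_r,v_s\}$. As in [3], we number the arcs by capacity, so that $w_{r,s}$ is nondecreasing in each index.

**Assumption 1.** $0<u_1\le\dots\le u_n$ and $0<v_1\le\dots\le v_m$.

A *routing* is a matching $T\subseteq N\times M$ with a load $\tau_{r,s}\in[0,w_{r,s}]$ on each pair. Its flow $(x;y)$ has $x_r=y_s=\tau_{r,s}$ for $(r,s)\in T$ and is zero on uncovered arcs. The *full flow* of $T$ is obtained by taking $\tau_{r,s}=w_{r,s}$ on every pair.

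The NSNM set $\mathcal S^{n,m}$ is the set of flows of all routings. It contains the origin and lies in the hyperplane $\sum_r x_r=\sum_s y_s$. It is a finite union of polytopes, so $\mathcal{PS}^{n,m}$ is a polytope.

### 2.1 An Extended Formulation

Let $\mathcal Q$ be the set of nonnegative $n\times m$ matrices whose row and column sums are at most 1. For $z\in\mathcal Q$, define $\pi(z)=(x;y)$ by $x_r=\sum_s w_{r,s}z_{r,s}$ and $y_s=\sum_r w_{r,s}z_{r,s}$.

**Proposition 1** ([3, Proposition 3]). *The vertices of $\mathcal Q$ are integral, and $\pi(\mathcal Q)=\mathcal{PS}^{n,m}$.*

The integrality statement is classical; see [1, 7]. Our proof of the equality avoids the auxiliary mixed integer formulation used in [3].

### 2.2 Inequalities in the Original Variables

#### 2.2.1 The NSNM Inequalities.

**Proposition 2** ([3, Proposition 13]). *Choose*

- *indices $j\in M$ and $1\le k<i\le n$ with $u_{i-1}\le v_j\le u_i$;*
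- *a set $L\subseteq M$ that is empty or equals $\{l\}$, where $l<j$ and $u_k\le v_l$;*
- *a possibly empty set $P=\{p_1<\dots<p_t\}\subseteq\{i,\dots,n\}$;*
- *an index $h\in M$, with $h>j$ if $P\ne\emptyset$ and $h=m$ if $P=\emptyset$.*

*Put $R=\{k+1,\dots,n\}\setminus P$ and $H=\{h+1,\dots,m\}$. If none of its denominators vanishes, the inequality*

$$
\begin{aligned}
&\sum_{r\in R}\frac{u_k-w_{r,j}}{w_{r,j}}\,x_r
+\sum_{r\in P}\frac{v_j-u_k}{w_{r,h}-v_j}\,(x_r-w_{r,h})
+\sum_{s\in L}\frac{u_k-w_{k+1,j}}{u_k-w_{k+1,s}}\cdot\frac{w_{k+1,s}}{w_{k+1,j}}\,(y_s-u_k)\\
&\qquad+\sum_{s\in H}\frac{v_j-u_k}{w_{p_t,h}-v_j}\cdot\frac{w_{p_t,h}-w_{p_t,s}}{w_{p_t,s}}\,y_s+y_j\le u_k
\end{aligned}
\tag{1}
$$

*is valid for $\mathcal{PS}^{n,m}$. For $m\ge2$, it defines a facet in each of the following cases:*

*(i) $P=L=\emptyset$;*

*(ii) $P=\emptyset$, $L\neq\emptyset$, $k\le n-2$ and $m\ge3$;*

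*(iii) $P\ne\emptyset$, $L=\emptyset$, and (2) holds;*

*(iv) $P\ne\emptyset$, $L\ne\emptyset$, $p_1\ge k+2$, and (2) holds.*

*The condition in (iii) and (iv) is*

$$
h-t\ge j\quad\text{and}\quad w_{p_\nu,\,h-t+\nu}=w_{p_\nu,\,h}\quad\text{for }\nu=1,\dots,t.
\tag{2}
$$

**Remark 1.** The restriction $m\ge2$ is adopted in [3] at the start of its Section 2.2.3 and is used in its proof of case (i). It cannot be dropped. For $u=(1,2,3)$, $v=(3)$ and $k=2$, with $P=L=\emptyset$, inequality (1) reads $y_1-x_3/3\le2$ and defines only an edge of a tetrahedron.

**Remark 2.** Exchanging incoming and outgoing arcs in Proposition 2 gives the reverse NSNM inequalities of [3, Proposition 15].

#### 2.2.2 One Line for Each Arc.

Write $a=u_k$, $b=v_j$ and $Z=\{1,\dots,h\}\setminus(\{j\}\cup L)$. The choice of indices and the nonzero denominators give

$$
a=w_{k,j}\le w_{r,j}\le b\ \ (r\ge k),\qquad
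w_{r,j}=b<w_{r,h}\ \ (r\in P),\qquad
w_{k,l}=a<w_{k+1,l}\ \ (l\in L).
\tag{3}
$$

For $\tau>0$, let $\sigma(\tau)=1-a/\tau$. This function is increasing and satisfies $\sigma(\tau)\tau=\tau-a$. If $L=\{l\}$, put $\lambda=\sigma(w_{k+1,j})/\sigma(w_{k+1,l})>0$. Define the affine functions

$$
f_r(\tau)=
\begin{cases}
0, & r\le k,\\[2pt]
\sigma(w_{r,j})\,\tau, & r\in R,\\[2pt]
(b-a)\dfrac{w_{r,h}-\tau}{w_{r,h}-b}, & r\in P,
\end{cases}
\qquad
g_s(\tau)=
\begin{cases}
0, & s\in Z,\\[2pt]
\tau-a, & s=j,\\[2pt]
\lambda(\tau-a), & s\in L,\\[2pt]
\dfrac{f_{p_t}(w_{p_t,s})}{w_{p_t,s}}\,\tau, & s\in H.
\end{cases}
$$

Term by term, the right side of (1) minus its left side equals

$$
\Delta(x;y)=\sum_{r\in N}f_r(x_r)-\sum_{s\in M}g_s(y_s).
$$

For the flow of a routing with matching $T$, this becomes

$$
\Delta(x;y)=\sum_{(r,s)\in T}\bigl(f_r(\tau_{r,s})-g_s(\tau_{r,s})\bigr)
+\sum_{r\text{ uncovered}}f_r(0)
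+\sum_{s\text{ uncovered}}\bigl(-g_s(0)\bigr).
\tag{4}
$$

By (3), we have $g_s(0)\le0\le f_r(0)$. Moreover, $f_r(0)=0$ unless $r\in P$, and $g_s(0)=0$ unless $s\in\{j\}\cup L$.

Both parts of Proposition 2 come from (4). For validity, it suffices to show that $g_s\le f_r$ on $[0,w_{r,s}]$. For facets, call $(r,s)$ a *contact* if $f_r(w_{r,s})=g_s(w_{r,s})$. Call a matching *tight* if it consists of contacts and covers the incoming arcs $P$ and the outgoing arcs $\{j\}\cup L$. By (4), the full flow of a tight matching satisfies (1) with equality.

**Example 1.** Take $u=(3,7,13)$ and $v=(5,11,13)$, as in [3, Example 3]. Choose $k=1$, $j=2$, $i=h=3$, $L=\{1\}$ and $P=\{3\}$. The six lines are

$$
f_1=0,\quad f_2=\tfrac47\tau,\quad f_3=52-4\tau,\qquad
g_1=\tfrac{10}{7}(\tau-3),\quad g_2=\tau-3,\quad g_3=0.
$$

The inequality $7\Delta\ge0$ reads $-4x_2+28x_3+10y_1+7y_2\le415$, which is (A34) in [3]. Every pair except $(2,3)$ and $(3,1)$ is a contact. For instance, $\{(2,1),(3,2)\}$ is tight, and its full flow $(0,5,11;\,5,11,0)$ gives equality.

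## Appendix A: Proofs

### A.1 Proof of Proposition 1

*Proof.* We recall the standard integrality argument. If $z\in\mathcal Q$ has fractional entries, view them as the edges of a bipartite graph on the rows and columns. This graph contains an even cycle or a path joining two nodes of degree one. At a node of degree one, all other entries are zero, so the corresponding sum is less than 1. Changing the entries along the cycle or path alternately by $+\varepsilon$ and $-\varepsilon$ therefore keeps $z$ in $\mathcal Q$, for small $\varepsilon$ of either sign. Hence $z$ is not a vertex.

Each vertex of $\mathcal Q$ is thus the incidence matrix of a matching, and $\pi$ maps it to the full flow of that matching. This gives $\pi(\mathcal Q)\subseteq\mathcal{PS}^{n,m}$. Conversely, the flow of a routing is $\pi(z)$, where $z\in\mathcal Q$ has entries $\tau_{r,s}/w_{r,s}$ on the matching and zero elsewhere. Since $\pi(\mathcal Q)$ is convex, it contains $\mathcal{PS}^{n,m}$. □

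### A.2 Proof of Proposition 2

*Proof.* **Validity.** By (4), it suffices to prove $g_s(\tau)\le f_r(\tau)$ for $0\le\tau\le w_{r,s}$. This is immediate unless $f_r(\tau)<0$ or $g_s(\tau)>0$.

*Suppose that $f_r(\tau)<0$.* Then $r\in P$ and $w_{r,h}<\tau\le w_{r,s}$, which forces $s\in H$ and $v_h<u_r\le u_{p_t}$. Hence $w_{r,h}=w_{p_t,h}=v_h$, and so $f_r=f_{p_t}$. The affine function $f_{p_t}-g_s$ is nonnegative at $0$ and vanishes at $w_{p_t,s}\ge\tau$. It is therefore nonnegative at $\tau$.

*Suppose that $g_s(\tau)>0$.* The lines indexed by $H$ pass through the origin with nonpositive slope, so $s\in\{j\}\cup L$. Hence $a<\tau\le w_{r,s}\le w_{r,j}\le b$, and in particular $r>k$. We show that

$$
g_s(\tau)\le\sigma(w_{r,j})\,\tau\le f_r(\tau).
\tag{5}
$$

The right inequality is an equality for $r\in R$. For $r\in P$, it follows from $\sigma(b)\tau\le b-a=f_r(b)\le f_r(\tau)$.

If $s=j$, or if $s=l$ and $\lambda=1$, then $g_s(\tau)=\sigma(\tau)\tau$, and the left inequality holds because $\sigma$ is increasing. Otherwise $s=l$ and $w_{k+1,l}<w_{k+1,j}$, which forces $w_{k+1,l}=v_l\ge\tau$. Then

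$$
g_l(\tau)=\lambda\sigma(\tau)\tau\le\lambda\sigma(w_{k+1,l})\tau=\sigma(w_{k+1,j})\tau\le\sigma(w_{r,j})\tau .
$$

This proves (5), and hence validity.

**Facets.** Let $m\ge 2$. Each of (i)–(iv) implies the following three properties, which are all that we use.

- **(F1)** $Z\ne\emptyset$.
- **(F2)** There is an injection $q:P\to Z$ with $w_{p,q(p)}=w_{p,h}$ for all $p\in P$.
- **(F3)** If $L\ne\emptyset$, then $k+1\notin P\cup\{n\}$.

In cases (i) and (ii), we have $|Z|=m-1-|L|\ge1$, and (F2) is vacuous. In cases (iii) and (iv), we have $h\in Z$, and (2) lets us take $q(p_\nu)=h-t+\nu$. Property (F3) follows from $k\le n-2$ in (ii) and from $k+2\le p_1\le n$ in (iv).

By (3) and the definitions of the lines, the following pairs are contacts. The row for $(k+1,l)$ uses $k+1\in R$, which holds by (F3).

| Pair | Range | Common value of the two lines |
|---|---|---|
| $(r,s)$ | $r\le k$, $s\in Z$ | $0$ |
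| $(r,j)$ | $r\ge k$ | $w_{r,j}-a$ |
| $(p,q(p))$ | $p\in P$ | $0$ |
| $(k,l)$ | $l\in L$ | $0$ |
| $(k+1,l)$ | $l\in L$ | $\sigma(w_{k+1,j})\,w_{k+1,l}$ |
| $(p_t,s)$ | $s\in H$ | $f_{p_t}(w_{p_t,s})$ |

For $r\ge k$ and $c\in\{k,k+1\}$ with $c\ne r$, define

$$
T(r,c)=\{(r,j),\,(c,l)\}\cup\{(p,q(p)):p\in P\setminus\{r\}\}.
$$

If $L=\emptyset$, omit both the pair $(c,l)$ and the restriction $c\ne r$. By (F2) and (F3), each $T(r,c)$ is a tight matching. In particular, the face $F$ defined by (1) is nonempty.

Let $\alpha^\top x+\beta^\top y$ be a linear form that is constant on $F$ and has $\alpha_k=\beta_j=0$. We show that it is zero. Give each pair the weight $\omega(r,s)=(\alpha_r+\beta_s)w_{r,s}$. The total weight of a matching is the value of the form at its full flow, so all tight matchings have the same weight.

*Step 1: the arcs $r\le k$ and $s\in Z$.* Fix such $r$ and $s$. Let $r'=q^{-1}(s)$ if $s\in q(P)$, and let $r'=n$ otherwise. The matching $T(r',k+1)$ is defined by (F3), and it covers neither $r$ nor $s$. Adding $(r,s)$ keeps it tight, so $\alpha_r+\beta_s=0$. Taking $r=k$ gives $\beta_s=0$ for all $s\in Z$. By (F1), it follows that $\alpha_r=0$ for all $r\le k$.

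*Step 2: the remaining incoming arcs.* If $L\ne\emptyset$, comparing $T(n,k)$ with $T(n,k+1)$ gives

$$
\omega(k,l)=\omega(k+1,l).
\tag{6}
$$

Now let $r>k$, and compare $T(r,k)$ with $T(k,k+1)$. The pairs containing $l$, if present, cancel by (6), and $\omega(k,j)=0$. What remains is

$$
\alpha_r w_{r,j}=0\quad\text{if }r\in R,\qquad\qquad
\alpha_r b=\alpha_r w_{r,h}\quad\text{if }r\in P.
$$

In both cases (3) gives $\alpha_r=0$. Thus $\alpha=0$.

*Step 3: the remaining outgoing arcs.* If $L\neq\emptyset$, equation (6) now reads $\beta_l a=\beta_l w_{k+1,l}$, so $\beta_l=0$ by (3). For $s\in H$, replacing $(p_t,q(p_t))$ by $(p_t,s)$ in $T(k,k+1)$ keeps the matching tight, so $\beta_s w_{p_t,s}=0$. Thus $\beta=0$.

The linear forms that are constant on $F$ make up a space of dimension $n+m-\dim F$. We have shown that the map $(\alpha,\beta)\mapsto(\alpha_k,\beta_j)$ is injective on this space, so $\dim F\ge n+m-2$. The face $F$ is proper, since $\Delta(0;0)\ge -g_j(0)=a>0$. As $\mathcal{PS}^{n,m}$ lies in a hyperplane,

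$$
n+m-2\le\dim F<\dim\mathcal{PS}^{n,m}\le n+m-1.
$$

Hence $F$ is a facet. □
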